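\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pd}{\Phi_{\rm det}}
\newcommand{\Pn}{\Phi_{\rm ran}}
\newcommand{\Pl}{\Phi_{\rm law}}

\begin{document}

\title{Lower bounds for portfolio shortfall, with a sharp factor of four from random weights when floors are distant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget is divided among independent investments with known means, variances and floors. The aim is to avoid missing a target that lies above every floor and below every mean. Two guarantees are available: the Chernoff--Bennett product $B$, of which Jebara's portfolio bound is a relaxation, and Roy's bound $1/(1+H)$, where $H$ is the sum of the squared Sharpe ratios. For all such data and each $\varepsilon>0$, we construct one market in which every portfolio misses the target with probability at least $c_\varepsilon(B/(1+H))^{1+\varepsilon}$. Thus, even with knowledge of the distributions, the better guarantee cannot be improved essentially beyond its square. The power two is sharp. When floors are distant, shortfall is rare and double crashes are negligible, we find the optimal probability up to a factor $1+o(1)$. In that regime, randomizing the weights is as valuable as knowing the distributions. It improves on the best fixed weights by an asymptotic factor of at most four, and by exactly four when no investment dominates.
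\end{abstract}

\section{Introduction}

This article asks how small the probability of missing a target return can be made when only means, variances and floors are given. We use the model of Jebara \cite{Jeb}. The payoffs $X_1,\ldots,X_n$ are independent, with means $\mu_i$, variances $\sigma_i^2>0$ and floors $X_i\ge L_i$. The target satisfies $L_i<\tau<\mu_i$, and we allow $L_i=-\infty$. Budget proportions $\alpha_i\geq0$ suffer a \emph{shortfall} if $\sum_i\alpha_iX_i\le\tau$.

It is convenient to normalize. Put
\[
Y_i=\frac{\mu_i-X_i}{\mu_i-\tau},\qquad
q_i=\frac{\mu_i-\tau}{\mu_i-L_i}\in[0,1),\qquad
v_i=\frac{\sigma_i^2}{(\mu_i-\tau)^2},\qquad r_i=v_iq_i^2,
\]
and let $H=\sum_i1/v_i$. A \emph{portfolio} is a probability vector $w$, related to the budget by $w_i\propto\alpha_i(\mu_i-\tau)$. Shortfall is then the event $w\cdot Y\ge1$. A \emph{market} is a product law $P$ under which
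\[
\E Y_i=0,\qquad \E Y_i^2\le v_i,\qquad q_iY_i\le1 .
\]
Requiring $\E Y_i^2=v_i$ would change none of the suprema below. Missing variance can be supplied by mixing in, with arbitrarily small weight, a centered two-point law whose upper atom is $1$.

Recall the safety-first rule \cite{Roy}, stated here with Cantelli's inequality.

\begin{thm}[Roy, 1952]
In every market, the portfolio $w_i=1/(v_iH)$ has shortfall probability at most $1/(1+H)$.
\end{thm}

Floors permit exponential bounds. Jebara observed that optimizing such a bound over the budget separates into one problem per investment.

\begin{thm}[Jebara, 2018]
Suppose all floors are finite, and let $x_i$ attain the minimum in the $i$th factor of
\[
B_J=\prod_{i=1}^n\min_{x\ge0}e^{-q_ix}\bigl(1+r_i(e^x-1-x)\bigr).
\]
In every market, the portfolio $w_i\propto q_ix_i$ has shortfall probability at most $B_J$.
\end{thm}

The same argument can be run with the exact extremal law of Bennett \cite{Ben} and Hoeffding \cite{Hoe}. This is the law of the variable $G_i$ that equals $1/q_i$ with probability $r_i/(1+r_i)$ and $-v_iq_i$ otherwise. It gives a portfolio with the guarantee
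\begin{equation}\label{eq:B}
B=e^{-\sum_iI_i}\le B_J,\qquad I_i=I(q_i,r_i),\qquad
I(q,r)=q^2\int_0^1\frac{(1-y)\,dy}{(r+qy)(1-qy)}.
\end{equation}
Here $I(q,r)$ is the relative entropy of a Bernoulli law of mean $(r+q)/(1+r)$ with respect to one of mean $r/(1+r)$. We set $I_i=0$ if $q_i=0$.

To measure the room for improvement, consider three investors:
\begin{gather*}
\Pd=\inf_w\sup_P\Pr(w\cdot Y\ge1),\qquad
\Pn=\inf_W\sup_P\Pr(W\cdot Y\ge1),\\
\Pl=\sup_P\inf_w\Pr(w\cdot Y\ge1).
\end{gather*}
The first chooses fixed weights. The second draws a random portfolio $W$ independently of $Y$, and the probability includes this draw. The third is told the full distribution before choosing. Thus
\[
\Pl\le\Pn\le\Pd\le M:=\min\{B,1/(1+H)\}.
\]

Sharper tail bounds for a given sum were found by Talagrand \cite{Tal}, Bentkus \cite{Btk}, Pinelis \cite{Pin}, and Fan, Grama and Liu \cite{FGL}. Jacquet and Zorgati \cite{JZ} use heterogeneous Bennett bounds in chance-constrained programs. A lower bound on $\Pl$ requires something different, namely one law that defeats all weights at once. Dyer, F\"uredi and McDiarmid \cite{DFM} proved bounds of this kind for uniform measures on the cube. If there are no floors and the payoffs are only assumed uncorrelated, the example of Marshall and Olkin \cite{MO} puts mass $1/(1+H)$ on $Y=(1,\ldots,1)$, and all three values equal $1/(1+H)$. Independence rules out that example. Delage, Kuhn and Wiesemann \cite{DKW} showed that random decisions can help under distributional ambiguity. We know of no earlier determination of $\Pn$ or $\Pl$ for independent payoffs.

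We prove two main results. The first holds for all data and states that $\Pl\ge c_\varepsilon(B/(1+H))^{1+\varepsilon}$. The second gives all three values asymptotically, assuming that $\sum_iq_i$ stays bounded below one, shortfall is rare, and double crashes are negligible. For instance, suppose there are no floors, $H\to\infty$, and the largest term of $H$ is $o(H)$. Then
\[
\Pd\sim\frac1H,\qquad \Pn\sim\Pl\sim\frac1{4H}.
\]
In this case independence has no first-order value for fixed weights, but it is worth a factor of four for random weights.

Our markets use truncated Pareto losses of index one. That very heavy tails defeat diversification is known from Ibragimov and Walden \cite{IW} and Chen, Embrechts and Wang \cite{CEW}. Our task is to fit such tails to the given variances and floors. The upper bounds use the truncation method of Fuk and Nagaev \cite{FN} and a coupling theorem from risk aggregation \cite{BLLW}.

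Section~\ref{s:general} proves the general lower bound, and Section~\ref{s:sharp} finds the sharp constants. Sections~\ref{s:hom} and~\ref{s:het} give homogeneous and heterogeneous examples, including an explicit random portfolio. Section~\ref{s:mean} applies the results to weighted averages. Three auxiliary arguments are in the appendices.

\section{Bounding the possible improvement}\label{s:general}

For a vector $a$ and a set $S$ of investments, write $a(S)=\sum_{i\in S}a_i$.

\begin{thm}\label{t:general}
For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every $n$ and all $q_i\in[0,1)$ and $v_i>0$,
\[
\Pl\ge c_\varepsilon\left(\frac{B}{1+H}\right)^{1+\varepsilon}.
\]
In particular, $c_\varepsilon M^{2+2\varepsilon}\le\Pl\le\Pn\le\Pd\le M$.
\end{thm}

\begin{proof}
Assume $\varepsilon\le1/4$, and let $C$ denote constants depending only on $\varepsilon$. Put $\ell_j=j+3\ln j+5$. Choose an integer $K\ge2$ such that
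\begin{equation}\label{eq:K}
\ell_j(1+4j^{-3})\le(1+\varepsilon)(j-1)\qquad(j\ge K).
\end{equation}
With $p_i^*=(r_i+q_i)/(1+r_i)$, partition the investments into
\begin{gather*}
S_1=\{i:v_iq_i>e^{-K},\ p_i^*\ge1/2\},\qquad
S_2=\{i:v_iq_i>e^{-K},\ p_i^*<1/2\},\\
S_3=\{i:v_iq_i\le e^{-K}\}.
\end{gather*}
The laws chosen below do not depend on $w$. The events $A_k=\{\sum_{i\in S_k}w_i(Y_i-1)\ge0\}$ are independent, and together they imply shortfall. We bound each one from below. We may assume $w(S_k)>0$, since otherwise $A_k$ is certain.

\emph{A change of measure.} Put $F=1+2e^K$. Suppose a product law $P^*$ has coordinate densities $f_i\le F$ with respect to $P$, with relative entropies $I_i^*$. For $s>0$ and $0\le x\le F$,
\[
x^{1+s}-1-(1+s)(x-1)\le s(1+s)F^s(x\ln x-x+1).
\]
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Choose $s$ with $(1+s)F^s=1+\varepsilon$. Then $\E f_i^{1+s}\le\exp(s(1+\varepsilon)I_i^*)$, and H\"older's inequality gives
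\begin{equation}\label{eq:holder}
-\ln P(A)\le(1+\varepsilon)\sum_iI_i^*-(1+1/s)\ln P^*(A).
\end{equation}

\emph{The set $S_1$.} Take $Y_i=G_i$. Let $P^*$ give the upper atom probability $p_i^*$. Then $\E^*Y_i=1$, $I_i^*=I_i$ and $f_i\le1+1/(v_iq_i)\le F$.

We use Feige's inequality \cite{Fei}: a sum of independent nonnegative variables with means at most $1$ is below its mean plus $1$ with probability at least $1/13$. Let $x_i=w_i(1/q_i-1)$ be the largest value of $w_i(Y_i-1)$, and let $x=x_{i_0}$ be the largest $x_i$. Under $P^*$, term $i_0$ equals $x$ with probability at least $1/2$. Feige's inequality, applied to $(x_i-w_i(Y_i-1))/x$, shows that the other terms sum to more than $-x$ with probability at least $1/13$. Hence $P^*(A_1)\ge1/26$, and \eqref{eq:holder} gives
\[
-\ln P(A_1)\le(1+\varepsilon)I(S_1)+C.
\]

\emph{The set $S_2$.} Here $q_i<1/2$ and $r_i<1$. With independent uniform signs $\zeta_i$, take
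\[
Y_i=(1-\varepsilon)G_i+\varepsilon\sqrt{v_i}\,\zeta_i .
\]
This is admissible because $\sqrt{v_i}\le1/q_i$. Put $q_i'=q_i/(1-\varepsilon)$. Let $P^*$ give the upper atom of $G_i$ probability $(r_i+q_i')/(1+r_i)$, leaving the signs unchanged. Then $(1-\varepsilon)\E^*G_i=1$ and $f_i\le F$. By \eqref{eq:B},
\[
I_i^*=I(q_i',r_i)\le\Bigl(\frac{q_i'}{q_i}\Bigr)^2\frac{1-q_i}{1-q_i'}\,I_i
\le\frac{I_i}{(1-\varepsilon)(1-2\varepsilon)}.
\]
Let $b^2=\sum_{S_2}w_i^2v_i$. Under $P^*$, the sum $\sum_{S_2}w_i((1-\varepsilon)G_i-1)$ is centered and has variance at most $Fb^2$. By Cantelli's inequality it exceeds $-\varepsilon b/2$ with probability at least $\varepsilon^2/(4F+\varepsilon^2)$. Independently, $\sum_{S_2}w_i\sqrt{v_i}\zeta_i\ge b/2$ with probability at least $3/32$, by the Paley--Zygmund inequality. These two events imply $A_2$. Therefore
\[
-\ln P(A_2)\le\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\,I(S_2)+C.
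\]

\emph{The set $S_3$.} Put $J=K+\lceil(1+\varepsilon)\ln(1+H)\rceil$. The \emph{class} of $i$ is the largest integer $j\le J$ with $v_iq_i\le e^{-j}$. Let $t_i=\max\{q_i,e^{-J}/v_i\}$, and let $\kappa_j$ be the sum of the $t_i$ in class $j$. In a class $j<J$ we have $t_i=q_i$ and
\begin{equation}\label{eq:class}
I_i\ge q_i\int_0^1\frac{1-y}{v_iq_i+y}\,dy\ge(j-1)t_i .
\end{equation}
In the last class, $\kappa_J\le e^{-J}H\le e^{-J\varepsilon/(1+\varepsilon)}$, so $J\kappa_J\le C$. In every class, $0<t_i<1$ and $v_it_i\ge e^{-j-1}$.

For $i$ in class $j$, let $Y_i=\zeta_i/\max\{U_i,t_i\}$ with probability $\eta_j=e^{-j-2}$, and let $Y_i=0$ otherwise. Here $U_i$ is uniform on $[0,1]$. This law is symmetric and respects the floor, and $\E Y_i^2\le2\eta_j/t_i\le v_i$. Moreover,
\[
P(|Y_i|\ge1/a)=\eta_ja\qquad(t_i\le a\le1).
\]

Divide each class into groups as follows. Start from singletons, and merge two groups whenever both have $t(g)\le1/4$. Every resulting group is a singleton or has $t(g)\le1/2$. Class $j$ has at most $4\kappa_j+1$ groups. For a group $g$ in class $j$ with $w(g)>0$, put
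\[
m_g=\min\{1,t(g)+j^{-3}\},\qquad u_g=w(g)/m_g,\qquad \ell_g=\ell_j .
\]
The numbers $a_i=w_i/u_g$, $i\in g$, sum to $m_g\le1$. Those with $a_i\ge t_i$ sum to at least $j^{-3}$. For a singleton this follows from $m_g\ge\max\{t_i,j^{-3}\}$, and otherwise from $m_g-t(g)=j^{-3}$. Consequently
\[
P\Bigl(\max_{i\in g}|w_iY_i|\ge u_g\Bigr)\ge1-e^{-\eta_jj^{-3}}\ge\eta_jj^{-3}/2 .
\]
Given the absolute values, the probability that the largest term is positive and the others have nonnegative sum is at least $1/4$. Thus $P(\sum_{i\in g}w_iY_i\ge u_g)\ge e^{-\ell_g}$.

Now minimize $\sum_gz_g\ell_g$ subject to $0\le z_g\le1$ and $\sum_gz_gu_g=w(S_3)$. The point $z_g=m_g$ is feasible, and an optimal vertex has at most one fractional coordinate. Rounding that coordinate up selects groups with $\sum u_g\ge w(S_3)$, at total cost at most $\sum_gm_g\ell_g+\ell_J$. The event $A_3$ occurs if each selected group contributes at least $u_g$ and the rest of $S_3$ has nonnegative sum. The last condition has probability at least $1/2$. By \eqref{eq:K} and \eqref{eq:class},
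\begin{align*}
-\ln P(A_3)&\le\sum_{j=K}^J\ell_j\bigl((1+4j^{-3})\kappa_j+j^{-3}\bigr)+\ell_J+\ln2\\
&\le(1+\varepsilon)I(S_3)+(1+\varepsilon)^2\ln(1+H)+C.
\end{align*}
Adding the three estimates and rescaling $\varepsilon$ proves the theorem.
\end{proof}

The theorem transfers to Jebara's expression, because
\[
B_J^{\,\gamma}\le B\le B_J,\qquad\gamma=\min\{2,\,1/(1-\max_iq_i)\}.
\]
To see this, use $\ln(1+x)\le x$. The negative logarithm of a factor of $B_J$ is then at least $I^-=q^2\int_0^1(1-y)(r+qy)^{-1}dy$. Clearly $I\le I^-/(1-q)$. Also $I\le q^2\int_0^1(r+qy)^{-1}dy\le2I^-$, by Chebyshev's integral inequality.

\section{Finding the sharp constants}\label{s:sharp}

Put $\kappa=\sum_iq_i$ and $\rho=\sum_ir_i$. We call the floors \emph{distant} if $\kappa<1$. Every portfolio then has some $w_i>q_i$, so a single crash can cause a shortfall. For example, floors of zero and $\tau=0.99\mu_i$ allow up to $99$ investments. By Chebyshev's inequality, $\rho^2$ bounds the probability that two investments reach their floors.

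We state the homogeneous case first.

\begin{thm}\label{t:hom}
Let $n\ge2$ investments share the same $q$ and $v$, with $nq\le1/2$. As $H=n/v\to\infty$, with $n$ fixed or varying,
\[
\Pd\sim\frac1H,\qquad \Pn\sim\Pl\sim\frac{n}{4(n-1)H}.
\]
\end{thm}

Section~\ref{s:hom} deduces this from the heterogeneous theorem. For $\kappa<1$, write $m_S=1-\sum_{i\notin S}q_i$ and $H_S=\sum_{i\in S}1/v_i$, and define
\begin{align}
\Delta&=\min_{S\ne\emptyset}\ m_S^2/H_S,\label{eq:Delta}\\
\Gamma&=\max\Bigl\{\min_iv_it_i(t_i+D):\ t_i\ge q_i,\ D\ge0,\ D+\sum_it_i=1\Bigr\}.\label{eq:Gamma}
\end{align}
Finding $1/\Gamma$ is a convex program, since $1/(xy)$ is convex for $x,y>0$. Fix a set $S^*$ attaining $\Delta$. Let $\omega=\max_{i\in S^*}1/(v_iH_{S^*})$ be the largest share of one investment in $H_{S^*}$.

\begin{thm}\label{t:het}
Whenever $\kappa<1$,
\begin{equation}\label{eq:four}
\Delta/4\le\Gamma\le\min\{1,\tfrac14+\sqrt\omega\}\,\Delta .
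\end{equation}
Consider any sequence of instances, with $n$ fixed or varying, such that $\kappa\le\kappa_0$ for a constant $\kappa_0<1$, $\Delta\to0$ and $\rho^2/\Delta\to0$. Then
\[
\Pd\sim\Delta,\qquad \Pn\sim\Pl\sim\Gamma .
\]
In particular, $\limsup\Pd/\Pl\le4$, and $\Pd/\Pn\to4$ if also $\omega\to0$.
\end{thm}

\begin{proof}
Appendix~\ref{a:four} proves \eqref{eq:four}. Write $d=1-\kappa$.

\emph{A market that defeats every portfolio.} Put $\delta=\Gamma^{1/4}$ and $\theta=3\delta/d$. Eventually $\delta<d/11$. Let $(t^0,D^0)$ attain \eqref{eq:Gamma}, and set
\[
t_i=(1-\theta)t_i^0+\theta q_i,\quad D=(1-\theta)D^0+\delta,\quad
p=\frac{(1-\theta)^2\Gamma}{1+\delta},\quad \eta=\frac pD .
\]
Then $t_i\ge q_i$, $t_i>0$, $D+\sum_it_i=1-2\delta$ and $\eta\le\delta^3$.

Let the $Z_i$ be independent, with density $\eta/z^2$ on
\[
\Bigl\{\frac1{t_i+D}\le z\le\frac1{t_i}\Bigr\}\ \cup\
\Bigl\{\frac1{t_i+D}\le-z\le\frac{\delta}{t_i}\Bigr\}.
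\]
The second interval may be empty. This uses mass at most $2p\le1$, and we put the remaining mass at $0$. We have
\[
\E Z_i^2\le\frac{(1+\delta)p}{t_i(t_i+D)}\le v_i,\qquad
0\le\E Z_i\le\eta\ln(1/\delta)\le\delta .
\]
The bound on the mean holds because the negative interval cancels the part of the positive interval below $\delta/t_i$. Hence $Y_i=Z_i-\E Z_i$ defines a market.

Fix any $w$, and let $A_i=\{(1-2\delta)w_iZ_i\ge1\}$. Then
\[
P(A_i)=\eta\min\bigl\{D,\ ((1-2\delta)w_i-t_i)_+\bigr\}.
\]
The numbers $(1-2\delta)w_i-t_i$ sum to $D$. Therefore $\sum_iP(A_i)\ge\eta D=p$.

Let $A_i'$ be the event that $|w_jZ_j|\le1$ for all $j\ne i$ and $\sum_{j\ne i}w_jZ_j\ge-\delta$. We have $P(|w_jZ_j|>1)\le2\eta w_j$. The variable $w_jZ_j\mathbf1\{|w_jZ_j|\le1\}$ has nonnegative mean and second moment at most $2\eta w_j$. Chebyshev's inequality gives
\[
P(A_i')\ge1-2\eta-2\eta/\delta^2\ge1-4\delta .
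\]
The events $A_i$ and $A_i'$ are independent, and the events $A_i\cap A_i'$ are disjoint. On each of the latter, $w\cdot Y\ge(1+2\delta)-\delta-\delta=1$. Thus
\[
\Pl\ge(1-4\delta)p\ge\bigl(1-11\,\Gamma^{1/4}/d\bigr)\Gamma .
\]

\emph{A market that defeats a given portfolio.} Eventually $\Delta<d$. Given $w$, put $a_i=(1-\Delta)w_i$ and $S=\{i:a_i>q_i\}$. Since $m_S\ge d$,
\[
a(S)\ge m_S-\Delta\ge(1-\Delta/d)\,m_S>0 .
\]
By Cauchy--Schwarz, $\sum_Sv_ia_i^2\ge p':=(1-\Delta/d)^2\Delta$. Choose $p_i\propto v_ia_i^2$ on $S$ with sum $p'$, and let the $\xi_i$ be independent Bernoulli variables with means $p_i$. Set $Y_i=(\xi_i-p_i)/a_i$ on $S$ and $Y_i=0$ elsewhere. This is a market. As soon as one $\xi_i$ equals $1$, we have $w\cdot Y\ge(1-p')/(1-\Delta)\ge1$. Hence $\Pd\ge1-e^{-p'}\sim\Delta$.

\emph{Matching portfolios.} Now fix $0<\delta\le(1-\kappa_0)/6$. Define
\begin{equation}\label{eq:wstar}
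w_i^*=\frac{m_{S^*}}{v_iH_{S^*}}\quad(i\in S^*),\qquad w_i^*=0\quad(i\notin S^*).
\end{equation}
The constant vector $V_i=\max\{q_i,w_i^*\}$ satisfies the hypotheses of Theorem~\ref{t:jump} with $c_i=(w_i^*)^2$, and $\sum_ic_iv_i=\Delta$. Theorem~\ref{t:weights} supplies a random vector satisfying them with $\sum_ic_iv_i=\Gamma$. In both cases the error term in Theorem~\ref{t:jump} is $o(\Gamma)$, by our assumptions and \eqref{eq:four}. So the upper limits of $\Pd/\Delta$ and $\Pn/\Gamma$ are at most $(1-3\delta/(1-\kappa_0))^{-2}$. Letting $\delta\to0$ and using $\Pl\le\Pn$ completes the proof.
\end{proof}

\section{Examples with homogeneous investments}\label{s:hom}

Let $q_i=q$ and $v_i=v$. Three examples show that the exponents in Theorem~\ref{t:general} are sharp up to $\varepsilon$.

First take $q=0$. Then $B=1$ and $\Pd\le1/(1+H)$, so the power of $1+H$ cannot be less than one. Next fix $q>0$ and $v$, and let $n\to\infty$. Then $B$ decays exponentially while $H$ grows linearly, so the power of $B$ cannot be less than one.

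Finally take $n=2$, fix $q\in(1/2,1)$, and let $v\to0$. With equal weights, shortfall requires both $Y_i\ge2-1/q>0$. Hence $\Pd=O(v^2)$. On the other hand, $I(q,r)=q\ln(1/r)+O(1)$ as $r\to0$, so $M=\Theta(v^{2q})$. Therefore $\Pd=O(M^{1/q})$. Since $q$ may be arbitrarily close to $1/2$, no power of $M$ below two gives a universal lower bound, even for fixed weights.

We now derive Theorem~\ref{t:hom}. Formula \eqref{eq:Delta} becomes
\[
\Delta=v\min_{1\le k\le n}(1-\kappa+kq)^2/k .
\]
For $\kappa\le1/2$ the minimum is at $k=n$, so $\Delta=1/H$. By convexity and symmetry, we may take all $t_i$ equal to one number $t$ in \eqref{eq:Gamma}. The objective $vt(1-(n-1)t)$ is largest at $t=1/(2(n-1))$, which is feasible. Thus $\Gamma=v/(4(n-1))$. Since $\rho=\kappa^2/H$, Theorem~\ref{t:het} applies.

For fixed $\kappa\in(1/2,1)$ and $n,H\to\infty$, the minimum is instead near $k=n(1-\kappa)/\kappa$, and $\omega\to0$. Hence
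\[
\Pd\sim\frac{4\kappa(1-\kappa)}H,\qquad \Pn\sim\Pl\sim\frac{\kappa(1-\kappa)}H .
\]
So in large homogeneous markets, floors begin to have first-order value at $\kappa=1/2$. Beyond that point, the fixed portfolio constructed above treats identical investments unequally. Some receive weight just below $q$, and the others receive about $2q$.

\section{Examples with heterogeneous investments}\label{s:het}

Without floors, $\rho=0$ and $\Delta=1/H$. The only assumption left in Theorem~\ref{t:het} is $H\to\infty$. For two such investments,
\[
\Delta=\frac1{v_1^{-1}+v_2^{-1}},\qquad \Gamma=\frac1{(v_1^{-1/2}+v_2^{-1/2})^2}.
\]
The second formula follows from $\sqrt{t_1(1-t_2)}+\sqrt{t_2(1-t_1)}\le1$ and the choice $D=0$, $t_i\propto v_i^{-1/2}$. Under randomization the two Sharpe ratios add, whereas for fixed weights their squares add.

The theorem also applies to any fixed instance with $\kappa<1$ whose variances are multiplied by $z\to0$. All three optimal probabilities then have order $z$. If the floors are finite, both $B$ and $B_J$ have the larger order $z^\kappa$. For $B_J$, use $B\le B_J$ and take $x=\ln(1/r_i)$ in each factor.

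When $\omega\to0$, an explicit rule attains $\Gamma$ and needs no coupling theorem. With $w^*$ from \eqref{eq:wstar}, draw independent uniform variables $U_i$ on $[0,1]$ and put
\[
V_i=\max\Bigl\{q_i,\ \frac{w_i^*}{2\sqrt{U_i+\delta^2}}\Bigr\}.
\]
Redraw until $\sum_iV_i\ge1-2\delta$, and then form $W$ as in Theorem~\ref{t:jump}.

Each multiplier $1/(2\sqrt{U_i+\delta^2})$ has mean at least $1-\delta$ and is at most $1/(2\delta)$. Also $\sum_i(w_i^*)^2\le\omega$. By Chebyshev's inequality, a draw is accepted with probability $\pi\ge1-\omega/(4\delta^4)$. The accepted vector satisfies the hypotheses of Theorem~\ref{t:jump} with $c_i=(w_i^*)^2/(4\pi)$, and $\sum_ic_iv_i=\Delta/(4\pi)$. Under the assumptions of Theorem~\ref{t:het}, letting $\delta\to0$ slowly gives shortfall probability at most $(1+o(1))\Delta/4$.

\section{An application to weighted averages}\label{s:mean}

For identically distributed variables, the factor of four can be obtained with fixed weights.

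\begin{thm}
Let $x>0$. The supremum below is over i.i.d.\ variables $X_1,\ldots,X_n$ with mean $\mu$ and variance $\sigma^2$, and the infimum is over fixed probability vectors. As $n\to\infty$ and $nx^2/\sigma^2\to\infty$,
\[
\inf_w\sup\Pr\Bigl(\sum_jw_jX_j-\mu\ge x\Bigr)\sim\frac{\sigma^2}{4nx^2}.
\]
The weights $w_j\propto(j+\delta^2n)^{-1/2}$ attain this if $\delta\to0$ sufficiently slowly. For equal weights, the supremum is asymptotic to $\sigma^2/(nx^2)$.
\end{thm}

\begin{proof}
Take $Y_j=(X_j-\mu)/x$, so that $q=0$ and $v=\sigma^2/x^2$. The first market in the proof of Theorem~\ref{t:het} is i.i.d.\ when the $t_i^0$ are equal. The second is i.i.d.\ when the weights are equal. These give both lower bounds. Chebyshev's inequality gives the upper bound for equal weights.

For i.i.d.\ variables, permuting the weights at random does not change the probability. Let $V$ be a uniformly random permutation of the numbers $(2n)^{-1}(j/n+\delta^2)^{-1/2}$, $1\le j\le n$. For large $n$ their sum is at least $1-\sqrt{1/n+\delta^2}\ge1-2\delta$. At most $1/(4na^2)$ of them exceed $a$. Theorem~\ref{t:jump} therefore applies with $c_i=1/(4n^2)$, and $\sum_ic_iv=v/(4n)$. Let $\delta\to0$.
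\end{proof}

Thus unequal weights asymptotically halve the worst-case one-sided deviation of the sample mean at high confidence. The near-sharpness of Chebyshev's inequality for equal weights is known, and nonlinear estimators can do much better \cite{Cat}.

\section{Conclusions}

The Chernoff--Bennett portfolio guarantee can be improved by no more than a factor $1+H$, up to an arbitrarily small loss in the exponent. This remains true for an investor who knows the distributions. Under the assumptions of Theorem~\ref{t:het}, the optimal guarantees are $\Delta$ for fixed weights and $\Gamma$ for random or informed weights, and four is the sharp bound on their ratio. The error terms are not optimized, and we do not claim the full gain at moderate risk levels. We have not determined the sharp constants for $\kappa\ge1$, nor whether Theorem~\ref{t:general} holds with $\varepsilon=0$.

\appendix

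\section{One large loss}

\begin{thm}\label{t:jump}
Let $d=1-\kappa>0$, $0<\delta\le d/6$, $c_i\ge0$ and $\Sigma=\sum_ic_iv_i$. Suppose a random vector $V$, independent of $Y$, satisfies almost surely
\[
\sum_iV_i\ge1-2\delta,\qquad q_i\le V_i\le\max\{q_i,\sqrt{c_i/\delta^3}\}.
\]
Suppose also that $\Pr(V_i>a)\le c_i/a^2$ for every positive $a\ge q_i$. Put $\lambda=(1-3\delta/d)^{-1}$, and let $W$ be the portfolio with $W_i\propto q_i+\lambda(V_i-q_i)$. Then, in every market,
\[
\Pr(W\cdot Y\ge1)\le\lambda^2\Sigma+80\,\delta^{-2}(\rho+\Sigma/\delta^3)^2 .
\]
\end{thm}

\begin{proof}
The normalizing sum is at least $\kappa+\lambda(d-2\delta)=1+\lambda\delta\ge1/(1-\delta)$. Hence
\[
W_i\le(1-\delta)\bigl(q_i+\lambda(V_i-q_i)\bigr)\le(1-\delta)\lambda V_i .
\]
Since $q_iY_i\le1$, the event $W_iY_i>1-\delta$ requires $Y_i>0$ and $V_i>\max\{q_i,1/(\lambda Y_i)\}$. Conditioning on $Y_i$ bounds its probability by $\lambda^2c_iv_i$. Summing over $i$ gives the first term.

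Now condition on $W$. The variables $T_i=W_iY_i$ are independent and centered, with total variance at most $s=\lambda^2(\rho+\Sigma/\delta^3)$. Suppose $\sum_iT_i\ge1$ and every $T_i\le1-\delta$. Either some $i$ has $T_i>1/2$ and $\sum_{j\ne i}T_j\ge\delta$, or $\sum_i\min\{T_i,1/2\}\ge1$.

By independence and Chebyshev's inequality, the first case has probability at most $4s\cdot s/\delta^2$. In the second case, the summands have nonpositive means, ceiling $1/2$ and total second moment at most $s$. Bennett's inequality bounds its probability by $(2es)^2$. Since $\delta\le1/6$, the two bounds sum to at most $5s^2/\delta^2$. Finally, $\lambda\le2$.
\end{proof}

\section{Coupling the weights}

Let $U$ be uniform on $[0,1]$. Below, $\beta=(\beta_0,\ldots,\beta_n)$ ranges over probability vectors with $\beta_0>0$.

\begin{thm}[Blanchet, Lam, Liu and Wang]\label{t:BLLW}
Let $Q_1,\ldots,Q_n$ be continuous, convex and nonincreasing on $[0,1]$. There is a random vector $V$, with each $V_i$ distributed as $Q_i(U)$, such that almost surely
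\[
\sum_iV_i\ge\inf_\beta\sum_i\int_0^1Q_i(\beta_i+\beta_0y)\,dy .
\]
\end{thm}

For marginals with nonincreasing densities, this is Theorem~2(ii) at level $0$ together with Proposition~3 of \cite{BLLW}, which build on \cite{WW,JHW}. The stated form follows by adding $\epsilon(1-u)$ to each $Q_i(u)$, which produces such densities, and taking a weak limit as $\epsilon\to0$.

\begin{thm}\label{t:weights}
If $\kappa<1$ and $0<\delta\le(1-\kappa)/6$, the hypotheses of Theorem~\ref{t:jump} can be met with $\Sigma=\Gamma$.
\end{thm}

\begin{proof}
On the feasible points of \eqref{eq:Gamma} with all $t_i>0$, the functions $f_i=1/(v_it_i(t_i+D))$ are convex and $\max_if_i\ge1/\Gamma$. A separating hyperplane gives a probability vector $\pi$ with $\sum_i\pi_if_i\ge1/\Gamma$ at all these points. Put $c_i=\Gamma\pi_i/v_i$. Then $\Sigma=\Gamma$ and
\begin{equation}\label{eq:dual}
\sum_i\frac{c_i}{t_i(t_i+D)}\ge1 .
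\end{equation}
By continuity, we may allow $t_i=0$ when $c_i=0$, reading that term as zero.

Let $R_i(u)=\max\{q_i,\sqrt{c_i/u}\}$ for $u>0$. We claim that, for every $\beta$, the numbers $\bar R_i=\int_0^1R_i(\beta_i+\beta_0y)\,dy$ sum to at least $1$. Suppose not. Put $t_i=R_i(\beta_i+\beta_0)$ and $D=1-\sum_it_i$. Then $D>\sum_i(\bar R_i-t_i)\ge0$, so $(t,D)$ is feasible. For $a>t_i$ we have $\Pr(R_i(U)>a)=c_i/a^2$. Using the piecewise linear test functions of Embrechts and Puccetti \cite{EP}, we get
\[
\frac{Dc_i}{t_i(t_i+D)}=\E\min\{D,(R_i(U)-t_i)_+\}\le\beta_iD+\beta_0(\bar R_i-t_i).
\]
The right sides sum to less than $D$. This contradicts \eqref{eq:dual} and proves the claim.

Now take $Q_i(u)=R_i(u+\delta^3)$. Fix $\beta$, and put $g_i(y)=R_i(\beta_i+(\beta_0+\delta)y)$. For $y\ge\delta^2$ we have $Q_i(\beta_i+\beta_0y)\ge g_i(y)$. We use twice that $R_i(bu)\le b^{-1/2}R_i(u)$ for $0<b\le1$. First, $g_i(\delta^2y)\le g_i(y)/\delta$, so $\int_0^{\delta^2}g_i\le\delta\int_0^1g_i$. Second, the claim at $(\beta_0+\delta,\beta_1,\ldots,\beta_n)/(1+\delta)$ gives $\sum_i\int_0^1g_i\ge(1+\delta)^{-1/2}$. Therefore
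\[
\sum_i\int_0^1Q_i(\beta_i+\beta_0y)\,dy\ge\frac{1-\delta}{\sqrt{1+\delta}}\ge1-2\delta .
\]
Theorem~\ref{t:BLLW} gives $V$ with $\sum_iV_i\ge1-2\delta$. The required bounds on each $V_i$ follow from the formula for $Q_i$.
\end{proof}

\section{The factor of four}\label{a:four}

\begin{thm}
Inequality \eqref{eq:four} holds whenever $\kappa<1$.
\end{thm}

\begin{proof}
For the upper bound, let $(t,D)$ attain \eqref{eq:Gamma} and put $m=m_{S^*}$. Then $D+t(S^*)\le m$. For $i\in S^*$, choose $t_i'\in(0,t_i]$ with $v_it_i'(t_i'+D)=\Gamma$. We get
\[
\Gamma H_{S^*}=\sum_{i\in S^*}t_i'(t_i'+D)\le m^2,
\]
so $\Gamma\le\Delta$. It follows that $(t_i')^2\le\Delta/v_i\le m^2\omega$. The same sum is therefore at most $D(m-D)+m^2\sqrt\omega\le m^2(\frac14+\sqrt\omega)$.

For the lower bound, put $b_i=\Delta/v_i$, so that $b(S)\le m_S^2$ for all $S$. Let $D_i=b_i/(4q_i)-q_i$, with $D_i=\infty$ if $q_i=0$. Relabel so that $D_1\ge\cdots\ge D_n$, and set $D_0=\infty$ and $D_{n+1}=-\infty$. Write $m_j=1-\kappa+q_1+\cdots+q_j$. Let $j\in\{0,\ldots,n\}$ be the largest index with $D_j\ge m_j/2$, and take $D=\max\{m_j/2,D_{j+1}\}$. Then $D>0$ and $D_{j+1}\le D\le D_j$.

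For $i\le j$, let $t_i>0$ solve $t_i(t_i+D)=b_i/4$. Then $q_i\le t_i\le b_i/(4D)$. For $i>j$, take $t_i=q_i$. In both cases $v_it_i(t_i+D)\ge\Delta/4$. It remains to check that $D+\sum_it_i\le1$, since $D$ can then be increased to give equality. For this it suffices that
\[
b_1+\cdots+b_j\le4D(m_j-D).
\]
If $D=m_j/2$, the right side is $m_j^2$ and the inequality holds. Otherwise $D=D_{j+1}$, and the choice of $j$ gives $2D=m_j+y$ with $0<y<q_{j+1}$. Since $b_{j+1}=4q_{j+1}(q_{j+1}+D)$,
\[
b_1+\cdots+b_j\le m_{j+1}^2-b_{j+1}\le m_j^2-3q_{j+1}^2\le m_j^2-y^2=4D(m_j-D).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ben} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57, 1962.

\bibitem{Btk} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32, 2004.

\bibitem{BLLW} J. Blanchet, H. Lam, Y. Liu and R. Wang. Convolution bounds on quantile aggregation. \emph{Operations Research}. Numbering follows arXiv:2007.09320, version of March 2021.

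\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 2012.

\bibitem{CEW} Y. Chen, P. Embrechts and R. Wang. An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. arXiv:2208.08471.

\bibitem{DKW} E. Delage, D. Kuhn and W. Wiesemann. ``Dice''-sion-making under uncertainty: when can a random decision reduce risk? \emph{Management Science} 65, 2019.

\bibitem{DFM} M. Dyer, Z. F\"uredi and C. McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms} 3, 1992.

\bibitem{EP} P. Embrechts and G. Puccetti. Bounds for functions of dependent risks. \emph{Finance Stoch.} 10, 2006.

\bibitem{FGL} X. Fan, I. Grama and Q. Liu. Sharp large deviation results for sums of independent random variables. arXiv:1206.2592.

\bibitem{Fei} U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.} 35, 2006.

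\bibitem{FN} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 1971.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{IW} R. Ibragimov and J. Walden. The limits of diversification when losses may be large. \emph{J. Banking Finance} 31, 2007.

\bibitem{JZ} Q. Jacquet and R. Zorgati. Tight bound for sum of heterogeneous random variables: application to chance constrained programming. arXiv:2211.12275.

\bibitem{JHW} E. Jakobsons, X. Han and R. Wang. General convex order on risk aggregation. \emph{Scand. Actuar. J.}, 2016.

\bibitem{Jeb} T. Jebara. A refinement of Bennett's inequality with applications to portfolio optimization. arXiv:1804.05454, 2018.

\bibitem{MO} A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. \emph{Ann. Math. Statist.} 31, 1960.

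\bibitem{Pin} I. Pinelis. On the Bennett--Hoeffding inequality. arXiv:0902.4058.

\bibitem{Roy} A. D. Roy. Safety first and the holding of assets. \emph{Econometrica} 20, 1952.

\bibitem{Tal} M. Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 31, 1995.

\bibitem{WW} B. Wang and R. Wang. Joint mixability. \emph{Math. Oper. Res.} 41, 2016.

\end{thebibliography}

\end{document}
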